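# Conditioning Universal Theories on Lists and Binary Relations: A Dichotomy for Two Variables and, under ETH, None for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Universally quantified two-variable theories admit polynomial-time weighted model counting, even after conditioning on unary relations. Van den Broeck and Davis exhibited one such theory for which conditioning on binary relations is #P-hard. This paper determines how far that hardness extends. Fix a universal two-variable theory, positive rational weights, and the observations that may be made about a pair of constants. Allow the evidence on each constant to be any list of its possible types. We prove that the conditioned count is either computable in polynomial time or #P-hard, according to an explicit, decidable criterion. The algorithm needs no bound on the rank or treewidth of the evidence. We then show that two variables is the limit. We construct a universal three-variable theory that can be conditioned in time $n^{O(\log n)}$ but, under the Exponential Time Hypothesis (ETH), not in time $n^{o(\log n)}$.

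## 1 Introduction

Lifted inference gains its speed by treating constants as interchangeable, and evidence tells constants apart. Van den Broeck and Davis (2012) showed that the damage depends on arity. Every universal two-variable theory remains tractable under unary evidence. Binary evidence, however, lets one particular theory encode #2SAT. This leaves open which other theories are hard.

Later algorithms restrict the shape of the evidence. They handle binary relations of bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025). Classifications of sentences are known for probabilistic databases (Dalvi and Suciu 2012; Gribkoff, Van den Broeck, and Suciu 2014). They restrict negation, and they allow every atom to be uncertain, so they do not classify conditioning on relations that are always fully observed.

Dichotomies for counting constraint satisfaction, such as Bulatov's (2013), do not settle the question either. They allow a pair of variables to be left unconstrained, whereas a first-order theory acts on *every* pair of constants. For decision problems of this kind with lists, Feder and Hell (2006) proved a quasi-dichotomy: each is NP-complete or solvable in time $n^{O(\log n)}$. The closest earlier result is the dichotomy of Göbel et al. (2015) for counting list matrix partitions of graphs. In our terms, it treats two possible observations on a pair, edge and non-edge, each acting through a symmetric 0/1 matrix.

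This paper makes two contributions. The first is a polynomial-time versus #P-hard dichotomy, with lists, for any finite number of observations acting through arbitrary nonnegative rational matrices. It covers all universal two-variable theories with positive rational weights. The criterion extends that of Göbel et al. The main new step is a decomposition. We cover the models by polynomially many simple subproblems, and then merge these subproblems until inclusion-exclusion has only polynomially many terms.

The second contribution is a three-variable theory of intermediate complexity under ETH. The dichotomy therefore cannot be extended to more variables.

## 2 Conditioning as Counting over Types

This section defines the problem and puts it in matrix form.

### 2.1 Theories and Evidence

Let $\Sigma=\forall X\forall Y\,\phi(X,Y)$, where $\phi$ is quantifier-free, has no constants, and uses unary and binary predicates and equality. Each predicate has one positive rational weight for its true atoms and one for its false atoms. The weight of a model is the product over all ground atoms.

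A *type* is a truth assignment to the atoms $\mathrm p(X)$ and $\mathrm r(X,X)$ that satisfies $\phi(X,X)$. Let $D$ be the set of types, and let $w(a)$ be the product of the weights of the literals in type $a$.

An *observation scheme* specifies two things:

- Which one-variable atoms, if any, are always observed. A *list* is a nonempty set of types that agree on these atoms.
- A nonempty set of *patterns*, closed under exchanging $X$ and $Y$. A pattern is a conjunction of literals on the atoms $\mathrm r(X,Y)$ and $\mathrm r(Y,X)$.

A scheme can thus declare each binary relation to be fully observed, partly observed or hidden.

*Evidence* on a domain $V$ of $n$ constants gives each constant a list and each pair of distinct constants a pattern. The *conditioning problem* asks for the total weight of the models that agree with the evidence. The theory, weights and scheme are fixed. Hardness refers to polynomial-time Turing reductions.

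Lists are ordinary unary evidence on a fixed extension of $\Sigma$. For each type $a$, add a fresh observed predicate $\mathrm u_a$ and the clause $\mathrm u_a(X)\Rightarrow\neg a(X)$. Every list is then expressed by a conjunction of ground literals.

### 2.2 Matrices and Boxes

A pattern $o$ defines a nonnegative $D\times D$ matrix. Its $(a,b)$ entry is the total weight of the assignments to the atoms $\mathrm r(X,Y),\mathrm r(Y,X)$ that satisfy $o\wedge\phi(X,Y)\wedge\phi(Y,X)$, when $X\ne Y$ have types $a,b$. These matrices form a finite set $\mathcal F$ that is closed under transposition.

We also call constants *vertices* and types *values*. The evidence selects matrices $M_{uv}=M_{vu}^{\top}\in\mathcal F$ and a *box* $P=\prod_v P_v$ of lists. Once the types are fixed, different pairs involve disjoint sets of atoms. The conditioned count is therefore

$$Z(P)=\sum_{\sigma\in P}\ \prod_v\lambda_v(\sigma_v)\prod_{\{u,v\}}M_{uv}(\sigma_u,\sigma_v),\tag{1}$$

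with $\lambda_v=w$. Our algorithm also accepts arbitrary rational functions $\lambda_v$ as input, which is known as *soft unary evidence* (Bui, Huynh, and de Salvo Braz 2012). Section 3 uses only Equation 1, so it applies to every finite set of nonnegative rational matrices that is closed under transposition.

Value $a$ at $u$ is *compatible* with value $b$ at $v$ if $M_{uv}(a,b)>0$. A *solution* is an assignment of pairwise compatible values.

A box is *arc consistent* if each value in each list is compatible with some value in every other list. Repeatedly deleting unsupported values takes polynomial time and preserves the solutions. A box is discarded whenever one of its lists becomes empty.

## 3 Two-Variable Conditioning

We first state the criterion. Sections 3.1–3.3 give the algorithm, and Section 3.4 proves hardness. Figure 1 summarizes the results.

| Universal theory | Complexity of conditioning with lists |
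|---|---|
| Two variables, tame | Polynomial |
| Two variables, not tame | #P-hard |
| Three variables | Can be $n^{\Theta(\log n)}$, under ETH |

Figure 1: Summary of Results

A pair of lists $(K,L)$ is *free* if some $M\in\mathcal F$ is positive on all of $K\times L$. A family of lists is *free* if every two of its non-singleton members, equal or not, form a free pair. A box is free if its lists form a free family. Freeness is inherited by sublists.

A matrix is *rectangular* if none of its $2\times2$ submatrices has exactly one zero. Equivalently, any two rows have equal or disjoint supports, so the support consists of blocks that share no rows or columns. The *cross ratio* of a positive $2\times2$ matrix $M$ is $M_{11}M_{22}/(M_{12}M_{21})$. We write $M[K,L]$ for a submatrix.

The set $\mathcal F$ is **tame** if the following two conditions hold.

- **(T1)** For every free family $\{K,L\}$ of two-element lists, all positive matrices $M[K,L]$ with $M\in\mathcal F$ have the same cross ratio.
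- **(T2)** For every sequence $L_1,\dots,L_k$ of lists from a free family, with $k\ge2$, and all $M_1,\dots,M_{k-1}\in\mathcal F$, the product $M_1[L_1,L_2]\cdots M_{k-1}[L_{k-1},L_k]$ is rectangular.

A violation of (T2) is the analogue of a derectangularising sequence of Göbel et al. (2015). Tameness is decidable. There are finitely many free families, and for each of them the supports of the products can be generated by a finite closure computation.

**Theorem 1.** *Fix a universal two-variable theory, positive rational weights and an observation scheme. If $\mathcal F$ is tame, the conditioning problem is solvable in polynomial time, even with soft unary evidence. Otherwise it is #P-hard, using only lists and patterns.*

**Example 1.** In the #2SAT theory of Van den Broeck and Davis (2012), the pattern on a pair says which clauses join two propositions. Having no clause gives the all-ones $2\times2$ matrix. A single clause gives a matrix with exactly one zero. Thus (T2) fails.

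**Example 2.** Give weight $\rho\neq1$ to each true grounding of
$$\mathrm{beats}(X,Y)\wedge\mathrm{strong}(X)\wedge\neg\,\mathrm{strong}(Y).$$
If the observed relation $\mathrm{beats}$ is a tournament, the matrices are $\left(\begin{smallmatrix}1&\rho\\1&1\end{smallmatrix}\right)$ and its transpose. They form a tame set, so conditioning on arbitrary tournaments is polynomial. Permitting draws adds the all-ones matrix and violates (T1).

**Example 3.** Each constant has a hidden level in $\{0,1,2\}$. Each pair is observed to obey one of the constraints $a+b\le2$, $a+b\ge2$ and $|a-b|\le1$. The only non-singleton lists that are free with themselves are $\{0,1\}$ and $\{1,2\}$, and they are not free with each other. On either list, all three matrices have rank one. The set is therefore tame, although none of its matrices is rectangular.

### 3.1 Counting in Free Boxes

In a free box, the weights separate from the hard constraints. The second half of the following proof adapts the arc-consistency method of Göbel et al. (2015).

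**Lemma 2.** *If $\mathcal F$ is tame, $Z(P)$ can be computed in polynomial time for free boxes $P$.*

*Proof.* Remove the vertices with singleton lists, absorbing their factors into a constant and the remaining $\lambda_v$. Choose a base value $o_K$ in each remaining list $K$. For two such lists $K,L$, take $M\in\mathcal F$ positive on $K\times L$ and set

$$A_{KL}(a,b)=\frac{M(a,b)\,M(o_K,o_L)}{M(a,o_L)\,M(o_K,b)}.$$

By (T1), this does not depend on $M$. In particular, $A_{LK}=A_{KL}^{\top}$.

Let $P_u=K$ and $P_v=L$. By (T2), $M_{uv}[K,L]$ is rectangular. By (T1), its entrywise quotient by $A_{KL}$ has rank one on each block. Hence $M_{uv}(a,b)=\alpha(a)\beta(b)A_{KL}(a,b)$ on its support, for some rational $\alpha,\beta$. Absorb $\alpha$ and $\beta$ into $\lambda_u$ and $\lambda_v$.

The product of the $A$-factors over all pairs depends only on how many vertices with each list take each value. It thus suffices to compute the polynomial

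$$\sum_{\text{solutions }\sigma}\ \prod_v\lambda_v(\sigma_v)\,z_{P_v,\sigma_v},$$

which has degree at most $n$ in a constant number of variables. We compute it recursively, keeping these vertex factors fixed as the lists shrink.

Enforce arc consistency. *Link* two vertices if their matrix has a zero on their current lists. The polynomial factors over the components of the link graph, and isolated vertices are summed directly.

We claim that the product of the matrices along any path of links has a zero in every row. Such a product is rectangular by (T2). By arc consistency, it has no zero row or column. It therefore suffices to find one zero.

For one link, this is the definition. Suppose a product $T$ has a zero, and $N$ is the next matrix. The row supports of $T$ partition the intermediate list into at least two classes, and so do the column supports of $N$. Take distinct classes $C_1,C_2$ of the first partition and $C'_1,C'_2$ of the second. If $TN$ were positive, every $C_i\cap C'_j$ would be nonempty. Restrict the intermediate list to one value from each of $C_1\cap C_1'$, $C_1\cap C_2'$ and $C_2\cap C_1'$. The resulting product is not rectangular, contrary to (T2). This proves the claim.

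Consequently, fixing the value of one vertex and restoring arc consistency shrinks *every* list in its component. Branch on this value and recurse. The depth is at most $|D|$, and each level multiplies the total number of vertices in all subproblems by at most $|D|$. □

### 3.2 Covering by Free Boxes

Assume in this subsection that $\mathcal F$ is tame. Call a two-element list $e$ an *edge* if $(e,e)$ is free. The edges form a graph $G$ on $D$. A set of edges *connects* a list if those of its edges that lie inside the list form a connected graph on it. Two lists are *separated* if they are disjoint and no edge of $G$ joins them.

**Lemma 3.** *Let $Q$ be arc consistent and $t\ne u$. Suppose edge sets $E$ and $E'$ connect $Q_t$ and $Q_u$ respectively, and every pair in $E\times E'$ is free. If one value of $Q_t$ is compatible with all of $Q_u$, then every value of $Q_t$ is.*

*Proof.* Let $a$ be compatible with all of $Q_u$, and let $\{a,b\}\in E$ lie in $Q_t$. By arc consistency, $b$ is compatible with some $c\in Q_u$. If $\{c,d\}\in E'$ lies in $Q_u$, then $M_{tu}$ has three positive entries on $\{a,b\}\times\{c,d\}$. By (T2), the fourth is positive too. Propagating along $E'$ shows that $b$ is compatible with all of $Q_u$. Now propagate along $E$. □

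The next lemma is a variant of the counting arguments of Sauer (1972) and Natarajan (1989).

**Lemma 4.** *Let $\mathcal W$ be a set of words of equal length at most $n$, whose letters are lists. Suppose any two words have separated letters at the first position where they differ. Let $c=4^{|D|}$. If $|\mathcal W|>(1+cn)^{k-1}$, then there are $k$ positions, and a separated pair of letters for each, such that all $2^k$ combinations of these letters occur in $\mathcal W$.*

*Proof.* For $k=1$, take two words. Let $k>1$. For a position $j$ and a separated pair $K,K'$, let $\mathcal W_{j,K,K'}$ consist of the prefixes of length $j-1$ that are continued both by $K$ and by $K'$. Counting the leaves of the prefix tree gives
$$|\mathcal W|\le1+\sum_{j,K,K'}|\mathcal W_{j,K,K'}|.$$
There are at most $cn$ summands, so one exceeds $(1+cn)^{k-2}$. Apply induction to that set of prefixes, and add position $j$. □

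The following construction adds one vertex at a time. At each step it replaces many boxes by a small fixed family, in the spirit of iterative compression (Reed, Smith, and Vetta 2004). Cygan et al. (2012) applied that idea to a decision problem on edge-coloured complete graphs.

**Proposition 5.** *Given a box $P$, one can compute in polynomial time a collection of free, arc-consistent sub-boxes that together contain all solutions in $P$.*

*Proof.* Let $\mathcal L$ be a family of lists that is closed under nonempty subsets and contains every $P_v$. We use induction on $|\mathcal L|$. This number is bounded by a constant, so each level may make polynomially many calls to the previous one.

If $\mathcal L$ is free, enforce arc consistency and stop. Otherwise, choose a non-free pair $(L,L')$ of non-singleton, inclusion-maximal members of $\mathcal L$. Possibly $L=L'$.

Call a box *reduced* if $L$ is absent from its lists or $L'$ is absent from its lists. The induction hypothesis applies to reduced boxes, so it suffices to cover the solutions by polynomially many reduced sub-boxes. For this purpose we may ignore the vertices whose list is neither $L$ nor $L'$, and restore them afterwards.

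Let $V_0$ be the set of vertices with list $L'$ if $L'\ne L$, and let it be empty otherwise. Let $v_1,\dots,v_m$ be the vertices with list $L$, and put $V_i=V_0\cup\{v_1,\dots,v_i\}$. Call a list $K$ *light* if $(K,L)$ is free, and *heavy* otherwise. Sublists of light lists are light, and $L'$ is heavy.

**Anchored boxes.** Take $t\in V_i$, a heavy list $K\subseteq P_t$ and a value $a\in K$. They define an *anchored box* on $V_i$ as follows.

- Vertex $t$ receives the list $\{a\}$.
- Each other vertex with list $L$ keeps the values compatible with $a$ at $t$. If this removes nothing, it instead keeps the values compatible with *every* value of $K$ at $t$.
- All remaining vertices keep their lists.

Since $K$ is heavy, no anchored box has $L$ as a list. For $i\ge1$, let $\mathcal A_i$ be the collection of the $O(n)$ anchored boxes on $V_i$. Let $\mathcal A_0$ contain only the restriction of $P$ to $V_0$. The key property is the following.

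> $(*)$ Let $Q$ be an arc-consistent sub-box of $P$ on $V_i$, where $i\ge1$. Suppose $Q_t$ is heavy and the edge hypothesis of Lemma 3 holds for $t$ and every $u\ne t$. Then $\mathcal A_i$ covers the solutions in $Q$.

To see this, take a solution $\sigma\in Q$ and the box anchored at $(t,Q_t,\sigma_t)$. Each $\sigma_u$ is compatible with $\sigma_t$. If $P_u=L$ and $\sigma_t$ is compatible with all of $L$ at $u$, then Lemma 3 makes $\sigma_u$ compatible with all of $Q_t$. So $\sigma$ lies in this anchored box.

**Seeds.** For each $i\ge1$, extend each box of $\mathcal A_{i-1}$ by each singleton sublist of $L$ at $v_i$. These boxes are reduced. By induction, cover their solutions by free, arc-consistent sub-boxes.

Any two lists in a free box satisfy the edge hypothesis of Lemma 3, using all their two-element subsets. By $(*)$, the solutions in each resulting box that has a heavy list are covered by $\mathcal A_i$. Call the other resulting boxes *seeds*. There are polynomially many seeds in total, and all their lists are light. A solution on $V_i$ whose restriction is covered by $\mathcal A_{i-1}$ is thus covered by $\mathcal A_i$ or lies in a seed.

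**The case $L\ne L'$.** No seed has the heavy list $L'$. Extend each seed by giving the list $L$ to all later vertices, and output these reduced boxes together with $\mathcal A_m$. If a solution is not covered by $\mathcal A_m$, consider the first $i$ at which its restriction is not covered by $\mathcal A_i$. That restriction lies in a seed, so the solution lies in an output box.

**The case $L=L'$.** We grow each seed one vertex at a time. Given a box on $V_{j-1}$ with light lists, add $v_j$ with list $L$ and enforce arc consistency. If the list of $v_j$ is disconnected in $G$, split it into its components, enforce arc consistency on each resulting box, and repeat. This yields at most $|D|$ boxes. Their lists at $v_j$ are connected and pairwise separated.

Suppose such a box has a heavy list at $v_j$. Every other list is a light subset of $L$. Its two-element subsets are therefore edges, and each is free with every edge inside $L$. So $(*)$ applies with $t=v_j$, and we drop the box.

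Let $h=2|D|^2+2$. We also drop a box if some set of at most $h$ vertices has no pairwise compatible values in it. The surviving boxes have only light lists. They are the *children* of the given box, and we grow them in turn.

By induction on $j$, every solution on $V_j$ is covered by $\mathcal A_j$, by a seed, or by a descendant of a seed. All these boxes are reduced, because $L$ is heavy. We output those on $V_m$.

It remains to bound the number of descendants of one seed on any $V_j$. Encode a descendant by the word of lists that its successive new vertices had in the successive children. Siblings receive separated letters, so the encoding is injective and Lemma 4 applies.

Suppose there are more than $(1+cn)^{k-1}$ descendants, and take the $k$ positions given by Lemma 4. Let $k$ be a sufficiently large constant, depending only on $D$ and $\mathcal F$. By the pigeonhole principle and Ramsey's theorem, there are $h$ of these positions with two properties. They all have the same separated pair $K,K'$, and the matrix from an earlier to a later one is always the same $M$.

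Some descendant has the letters $K,K',K,K',\dots$ at these positions. Its lists there are subsets of these letters, and it was not dropped. Hence there are pairwise compatible values
$$a_1,b_1,\dots,a_{h/2},b_{h/2},\qquad a_r\in K,\ b_r\in K'.$$
Since $h/2>|D|^2$, some pair $(a,b)$ occurs twice. The subsequence $a,b,a,b$ shows that $M$ is positive on $\{a,b\}^2$. So $\{a,b\}$ is an edge, although $K$ and $K'$ are separated. This contradiction gives the polynomial bound. □

### 3.3 Counting from a Cover

A small cover does not by itself give an exact count, as the hardness of counting for DNF formulas shows. We merge the boxes into a constant number of groups, each consisting of disjoint boxes. The merged boxes need not be free, but they retain enough structure for an induction.

**Proposition 6.** *If $\mathcal F$ is tame, $Z(P)$ can be computed in polynomial time for every box $P$.*

*Proof.* Use induction on $|\mathcal L|$, with $\mathcal L$ as in Proposition 5. If $\mathcal L$ is free, apply Lemma 2. Otherwise, choose $L,L'$ and define reduced boxes as before.

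Let $E$ be a free family of edges. An *$E$-box* is an arc-consistent sub-box of $P$ whose lists are all connected by $E$. Each box from Proposition 5 is an $E$-box, where $E$ consists of the two-element subsets of its lists. Group the boxes by this $E$. The number of groups is bounded by a constant.

If two $E$-boxes $Q,Q'$ intersect, then $\prod_v(Q_v\cup Q'_v)$ is again an $E$-box. Indeed, each value keeps its compatible partners, and two connected lists with a common value have a connected union. Within each group, replace intersecting pairs by this box until the group $\mathcal C_E$ consists of disjoint boxes.

Every solution $\sigma\in P$ lies in exactly one box of at least one group. Therefore

$$\prod_E\Big(1-\sum_{Q\in\mathcal C_E}[\sigma\in Q]\Big)=0.\tag{2}$$

Expand the product, multiply by the weight of $\sigma$, and sum over the solutions. This expresses $Z(P)$ as a signed sum of polynomially many terms $Z(Q^1\cap\dots\cap Q^r)$ with $r\ge1$.

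Consider one nonempty intersection. If $L$ is not a list of $Q^1$, the intersection is reduced, because $L$ is maximal in $\mathcal L$.

Otherwise, let $Q^1_t=L$. Split the intersection according to the value $a$ of $t$, and delete all values incompatible with $a$. Suppose some vertex $u$ still has the list $L'$. Then $Q^1_u=L'$ by maximality, and $a$ is compatible with all of it. Lemma 3, applied to $Q^1$, makes $M_{tu}$ positive on $L\times L'$. But this pair is not free. So every resulting box is reduced, and induction evaluates it. □

### 3.4 Theories That Are Not Tame

We reduce from a known hard problem. Fix an invertible $2\times2$ matrix $T$ with nonnegative algebraic entries and at most one zero. Fix positive algebraic weights $\mu$ on its rows and on its columns. Given a simple bipartite graph $H$ with sides $U,U'$, it is #P-hard to compute

$$\sum_\sigma\prod_v\mu(\sigma_v)\prod_{uv\in E(H)}T(\sigma_u,\sigma_v),\tag{3}$$

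where $\sigma$ assigns rows to $U$ and columns to $U'$.

This follows from Theorem 3.2 of Govorov, Cai, and Dyer (2020), which extends Bulatov and Grohe (2005). That theorem gives hardness, on simple graphs and with any positive vertex weights, for the partition function of every nonnegative symmetric matrix that is not rectangular with rank-one blocks. The matrix $\left(\begin{smallmatrix}0&T\\T^\top&0\end{smallmatrix}\right)$ is of this kind. On each connected graph, its partition function is zero or a sum of two quantities of the form (3).

The obstacle is that pairs outside $H$ must also carry matrices. We remove their contribution by interpolation.

**Proposition 7.** *If $\mathcal F$ is not tame, computing $Z(P)$ with $\lambda_v=w$ is #P-hard.*

*Proof.* We choose non-singleton lists $L_1,\dots,L_k$ from a free family, with $|L_1|=|L_k|=2$, and matrices $M_1,\dots,M_{k-1}\in\mathcal F$. We also choose $B_{ij}\in\mathcal F$ positive on $L_i\times L_j$, with $B_{ji}=B_{ij}^\top$ for $i\ne j$.

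- If (T1) fails, take $k=2$, and let $M_1$ and $B_{12}$ be positive on $L_1\times L_2$ with different cross ratios.
- Otherwise, take a violation of (T2), and restrict $L_1,L_k$ to the offending rows and columns. No list is a singleton, since the product would then have rank at most one.

Let $N_i$ be the entrywise quotient $M_i/B_{i,i+1}$ on $L_i\times L_{i+1}$. Put $\mu_i(a)=w(a)/\sqrt{B_{ii}(a,a)}$ and
$$T=N_1\,\mathrm{diag}(\mu_2)\,N_2\cdots\mathrm{diag}(\mu_{k-1})\,N_{k-1}.$$
In the first case, $T$ is positive with cross ratio different from 1. In the second, it has exactly one zero. So (3) is hard for $T$ with weights $\mu_1,\mu_k$.

**The instances.** Give $U$ sort 1 and $U'$ sort $k$. Replace each edge of $H$ by a path through new vertices of sorts $2,\dots,k-1$. Vertices of sort $i$ get the list $L_i$, and the $i$-th edge of each path gets $M_i$.

Let $S=\{(i,a):a\in L_i\}$. A *pin* for $(i,a)$ is an extra vertex of sort $i$ with list $\{a\}$. Add at most one pin per sort so that every sort has odd size. Call the resulting vertex set $V$. For a vector $\kappa\in\mathbb N^S$, instance $\kappa$ has $2\kappa_s$ further pins for each $s\in S$.

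All remaining pairs of different sorts $i,j$ get $B_{ij}$. Within sort $i$, choose a tournament in which each vertex has equal in-degree and out-degree, which is possible because the size is odd. Put $B_{ii}$ along its arcs.

**The background.** Fix $o\in L_i$ and let $\psi(a)=B_{ii}(a,o)/B_{ii}(o,a)$. Then
$$B_{ii}(a,b)/B_{ii}(b,a)=\psi(a)/\psi(b)\qquad(a,b\in L_i).$$
This is immediate unless $a,b,o$ are distinct. If they are distinct, we are in the second case, and it follows from (T1) for $B_{ii}$ and $B_{ii}^\top$ on $\{a,o\}\times\{b,o\}$.

The factors $\sqrt{\psi(a)/\psi(b)}$ cancel over the tournament. We may therefore evaluate the $B$-factors with the symmetric positive matrix $A$ on $S$ given by
$$A\big((i,a),(j,b)\big)=\sqrt{B_{ij}(a,b)\,B_{ji}(b,a)}.$$
Let $\Lambda$ be its entrywise logarithm. If $x_s$ vertices have sort and value $s$, the product of $A$ over all pairs is

$$W(x)=\exp\Big(\tfrac12x^\top\Lambda x-\tfrac12\sum_s\Lambda_{ss}x_s\Big).$$

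For an assignment $\sigma$ on $V$, let $x(\sigma)$ be its count vector. Let $f(\sigma)$ be the product of its type weights and of the factors $N_i$ on the path edges. Define the positive rationals $\eta_s(x)=\exp(2(\Lambda x)_s)$. Then
$$W(x+2\kappa)=W(x)\,W(2\kappa)\prod_s\eta_s(x)^{\kappa_s}.$$
Up to a known positive factor, the count of instance $\kappa$ is therefore

$$\sum_\sigma f(\sigma)\,W(x(\sigma))\prod_s\eta_s(x(\sigma))^{\kappa_s}.\tag{4}$$

**Interpolation.** There are at most $R=(|V|+1)^{|S|}$ count vectors. So each $\eta_s$ takes at most $R$ values, all of which we can list. Query all $\kappa\in\{0,\dots,R-1\}^S$ and solve Vandermonde systems, one coordinate at a time. For each possible vector $\eta$, this gives the sum of $f(\sigma)W(x(\sigma))$ over the assignments with $\eta(x(\sigma))=\eta$.

If $\eta(x)=\eta(y)$, then $\Lambda x=\Lambda y$. By symmetry, $x^\top\Lambda x=x^\top\Lambda y=y^\top\Lambda y$. The factor $\exp(\frac12x^\top\Lambda x)$ is thus constant in each recovered sum, and we divide it out. Adding the results gives
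$$\sum_\sigma f(\sigma)\prod_sA(s,s)^{-x_s(\sigma)/2}.$$
Remove the known factors of the pins in $V$, and sum over the interior vertices of the paths. What remains is (3). All the numbers computed have polynomial size and lie in a fixed number field. □

Propositions 6 and 7 prove Theorem 1.

## 4 Three-Variable Conditioning

With a third variable, a theory can reject all evidence that lacks a prescribed amount of padding. Padding is the classical route to intermediate complexity (Ladner 1975), and Feder and Vardi (1998) showed that several logically defined classes of decision problems have no dichotomy. Here the padding must be enforced by universal formulas on observed atoms, so that no choice of lists can bypass it.

**Theorem 8.** *There is a universal three-variable theory with equality and unit weights, in which three unary predicates are uncertain and all other predicates are fully observed and at most binary, with the following properties.*

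1. *Its conditioning problem is solvable in time $n^{O(\log n)}$, with arbitrary lists.*
2. *Under ETH, deciding whether the conditioned theory has a model is impossible in time $n^{o(\log n)}$.*

*Under ETH, the problem is therefore neither polynomial nor #P-hard.*

*Proof.* The uncertain predicates are three colours. The observed unary predicates are four *roles*: $\mathrm{hub}$, $\mathrm{centre}$, $\mathrm{inner}_1$ and $\mathrm{inner}_2$. The observed binary predicates are $\mathrm s_i$ and $\mathrm g_{i,r}$, for $i\in\{1,2\}$ and $r\in\{0,1,2\}$. We call true $\mathrm s_i$-atoms *arcs*. The theory states the following.

- Each vertex has exactly one role and exactly one colour.
- An $\mathrm s_i$-arc leads from a centre or $\mathrm{inner}_i$ vertex to an $\mathrm{inner}_i$ vertex or hub.
- No vertex has two outgoing $\mathrm s_i$-arcs for the same $i$, and no inner vertex has two incoming arcs.
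- The ends of an $\mathrm s_1$-arc leaving a centre have different colours. The ends of every other arc have the same colour.
- Any two distinct centres $X,Y$ satisfy $\mathrm g_{i,0}(X,Y)$ or $\mathrm g_{i,0}(Y,X)$ for some $i$.

It also contains, for $i\in\{1,2\}$ and $r\in\{1,2\}$, the clauses

$$\begin{aligned}
\mathrm g_{i,0}(X,Y)\wedge\mathrm s_i(X,Z)&\Rightarrow\mathrm g_{i,2}(Z,Y)\\
\mathrm g_{i,r}(X,Y)\wedge\mathrm s_i(Y,Z)&\Rightarrow\mathrm g_{i,r-1}(X,Z)\\
\mathrm g_{i,r}(X,Y)&\Rightarrow\neg\,\mathrm{hub}(Y).
\end{aligned}\tag{5}$$

Each of these statements needs at most three variables.

**Upper bound.** Return zero if the evidence violates a statement that does not mention colours. Otherwise, let $\delta_i(u)$ be the length of the $\mathrm s_i$-path from $u$ to a hub, when such a path exists. Whenever both distances are defined,

$$\mathrm g_{i,r}(u,v)\ \text{ implies }\ \delta_i(v)\ge2\delta_i(u)+r.\tag{6}$$

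We prove this by induction on $\delta_i(u)+\delta_i(v)$. If $r>0$, then $v$ is not a hub, and the second clause of (5) advances $v$. If $r=0$, either $\delta_i(u)=0$ and the claim is trivial, or the first clause advances $u$.

Call a centre *complete* if both its distances are defined. By (6), distinct complete centres have distinct pairs $(\lfloor\log_2\delta_1\rfloor,\lfloor\log_2\delta_2\rfloor)$. So there are at most $(1+\log_2n)^2$ complete centres.

Deleting the hubs from the graph of arcs leaves disjoint paths and cycles, each with at most one centre. A cycle sends no arc to a hub. A path sends at most one, unless it contains a complete centre, in which case it sends one from each side. Hence deleting only the complete centres leaves a disjoint union of trees and cycles.

Enumerate the colours of the complete centres, and count the remaining colourings by dynamic programming. This takes time $3^{(1+\log_2n)^2}n^{O(1)}=n^{O(\log n)}$.

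**Lower bound.** Under ETH, 3-colourability of graphs with $m$ edges cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). Take such a graph without isolated vertices, and make its vertices hubs.

Give the edges distinct labels $(j_1,j_2)\in\{1,\dots,\lceil\sqrt m\rceil\}^2$. Replace each edge by a centre with an $\mathrm s_1$-path of length $2^{j_1}$ to one endpoint and an $\mathrm s_2$-path of length $2^{j_2}$ to the other. Make $\mathrm g_{i,r}(u,v)$ true exactly when both distances are defined and satisfy the inequality in (6).

Then (5) holds. Any two centres differ by a factor of at least two in one of their distances, so the statement about distinct centres holds as well. The models correspond exactly to the proper 3-colourings of the graph. Since $n=2^{O(\sqrt m)}$, time $n^{o(\log n)}$ would be $2^{o(m)}$.

Finally, #P-hardness together with the upper bound would give a quasi-polynomial algorithm for 3SAT, which also contradicts ETH. □

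## 5 Consequences for Lifted Probabilistic Inference

Consider a Markov logic network (Richardson and Domingos 2006) with quantifier-free two-variable formulas and positive rational multiplicative weights. It becomes a theory of Section 2 when each soft formula is named by a hidden weighted predicate. Hard formulas are kept as they are. Theorem 1 thus classifies these networks under every observation scheme.

**Positive Result** In the tame case, the conditional probability that given constants have types in given lists is a ratio of two values of $Z$. It can be computed in polynomial time whenever the evidence has positive probability. Every constant may carry its own soft evidence, and the binary evidence may have unbounded rank and treewidth.

**Negative Result** In every other case, computing the conditional probability that one constant has a given type is #P-hard. Each instance in Proposition 7 has a known solution $\sigma$. To find it, choose values $a_i\in L_i$ with all $M_i(a_i,a_{i+1})>0$, and give $a_i$ to the unpinned vertices of sort $i$. Now restrict the lists to $\sigma$, one vertex at a time. The product of the successive conditional probabilities is the weight of $\sigma$ divided by $Z(P)$, which determines $Z(P)$.

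## 6 Conclusions

For universal two-variable theories with positive rational weights and list evidence, there are exactly two sources of hardness in conditioning. On a free family of lists, two observations may have different cross ratios, or a chain of observations may fail to be rectangular. If neither occurs, conditioning takes polynomial time. With three variables, ETH rules out a polynomial versus #P-hard classification.

The classification has limits. The hardness proof uses arbitrary lists, so a theory that is not tame may become tractable when its unary evidence is restricted further. Theories with existential quantifiers are not classified. Finally, the exponent of the algorithm depends on the theory through a Ramsey number, and we make no claim that it is practical.

## References

Bui, H. B.; Huynh, T. N.; and de Salvo Braz, R. 2012. Exact lifted inference with distinct soft evidence on every object. In *Proceedings of AAAI*.

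Bulatov, A. A. 2013. The complexity of the counting constraint satisfaction problem. *Journal of the ACM* 60(5).

Bulatov, A., and Grohe, M. 2005. The complexity of partition functions. *Theoretical Computer Science* 348:148–186.

Cygan, M.; Pilipczuk, M.; Pilipczuk, M.; and Wojtaszczyk, J. O. 2012. A polynomial algorithm for 3-compatible coloring and the stubborn list partition problem. *SIAM Journal on Computing* 41(4).

Dalvi, N., and Suciu, D. 2012. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6).

Feder, T., and Hell, P. 2006. Full constraint satisfaction problems. *SIAM Journal on Computing* 36(1):230–246.

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28(1):57–104.

Göbel, A.; Goldberg, L. A.; McQuillan, C.; Richerby, D.; and Yamakami, T. 2015. Counting list matrix partitions of graphs. *SIAM Journal on Computing* 44(4). arXiv:1306.5176.

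Govorov, A.; Cai, J.-Y.; and Dyer, M. 2020. A dichotomy for bounded degree graph homomorphisms with nonnegative weights. arXiv:2002.02021.

Gribkoff, E.; Van den Broeck, G.; and Suciu, D. 2014. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *Proceedings of UAI*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Kůla, V.; Kuang, Q.; Wang, Y.; Wang, Y.; and Kuželka, O. 2025. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1):155–171.

Natarajan, B. K. 1989. On learning sets and functions. *Machine Learning* 4:67–97.

Reed, B.; Smith, K.; and Vetta, A. 2004. Finding odd cycle transversals. *Operations Research Letters* 32(4):299–301.

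Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62:107–136.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13(1):145–147.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In *Proceedings of NIPS*.

Van den Broeck, G., and Davis, J. 2012. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *Proceedings of AAAI*.
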